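# Optimal Coreset Exponents for $(k,l)$-Center Clustering under the Fréchet Distance in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\varepsilon$-coreset for the $(k,l)$-Center objective is a subset of the input curves on which any $k$ centers with $l$ vertices have the same cost as on the whole input, up to a factor $1-\varepsilon$. We determine its worst-case size as a power of $1/\varepsilon$, to leading order in the dimension $d$, in two settings. Here $k$ and $l$ are fixed and $o(1)$ refers to $d\to\infty$.

For line segments and $l=2$, the size is $\varepsilon^{-(2-2^{-\lfloor k/2\rfloor}-2^{-\lceil k/2\rceil}+o(1))d}$. For $l\ge3$ and polygonal curves of unrestricted complexity, whose diameters are at most a constant $\Lambda\ge6$ times the optimal cost, it is $\varepsilon^{-(k(l-1)+o(1))d}$.

A greedy algorithm attains both bounds in time linear in the number of curves. Its analysis rests on a direct-sum theorem for near-incidences between points and flats, which we prove by Fourier analysis.

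# 1 Introduction

Center clustering summarizes a set of curves by $k$ simple curves, and measures the summary by the input curve that it represents worst. Most input curves are never much worse off than all the others, whichever centers are chosen. A coreset discards them.

**Why the exponent matters.** Rohde [16] builds such coresets by placing grids around an approximate solution and keeping one curve per pattern of cells. This takes $O(\varepsilon^{-2d})$ line segments. For curves with $m$ vertices the size has a factor $\varepsilon^{-dm}$, and the edges of the approximate centers must be short relative to the cost. Grids provide more than a coreset requires. They keep a curve close to every input curve, whereas we only need a curve that is equally far from the given centers. We ask how much of the exponent this difference can save.

**The difficulty with curves.** A point is far from $k$ centers because of $k$ linear inequalities. For a curve, these inequalities may concern different vertices. The vertices of the input curves can be correlated arbitrarily, so they cannot be summarized separately. Our main technical result says that correlations never raise the exponent to leading order.

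**Conventions on running-times.** We use the real RAM. The numbers $k,l,d$ are fixed, while $n,m,\varepsilon$ and $\Lambda$ belong to the input. Hidden constants and degrees of polynomials may depend on the fixed numbers.

## 1.1 Main Results

Our first result concerns line segments. Let
$$e_k=2-2^{-\lfloor k/2\rfloor}-2^{-\lceil k/2\rceil},$$
so that $e_1,e_2,e_3,e_4$ equal $\frac12,1,\frac54,\frac32$.

**Theorem 1.** *Let $k\ge1$ and $\eta>0$.*

*(a) If $d\ge d_0(k,\eta)$, then any $n$ line segments in $\mathbb R^d$ have an $\varepsilon$-coreset for $(k,2)$-Center of size $O(\varepsilon^{-(e_k+\eta)d})$. It can be computed in time $n\cdot\mathrm{poly}(1/\varepsilon)$.*

*(b) If $d>k$, then some sets of line segments require size $\Omega(\varepsilon^{-(e_kd-k)})$.*

For $\Lambda\ge1$, call a set of curves *$\Lambda$-bounded* if each curve has diameter at most $\Lambda$ times the optimal cost. The short-edge condition of [16] implies a bound of this kind.

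**Theorem 2.** *Let $k\ge1$, $l\ge3$ and $\eta>0$.*

*(a) If $d\ge d_0(k,l,\eta)$, then any $\Lambda$-bounded set of $n$ polygonal curves in $\mathbb R^d$, each with at most $m$ vertices, has an $\varepsilon$-coreset for $(k,l)$-Center of size $O(\Lambda^{kl}\varepsilon^{-(k(l-1)+\eta)d})$. It can be computed in time $n\cdot\mathrm{poly}(m,\Lambda,1/\varepsilon)$.*

*(b) If $d\ge kl+2$, then some $6$-bounded sets with $m=O(kld)$ require size $\Omega(\varepsilon^{-(k(l-1)d-k^2l^2)})$.*

Both upper bounds come from the following direct-sum theorem.

**Theorem 3.** *Let $k_1,\dots,k_g\ge1$ and $\eta>0$, and let $d$ be sufficiently large in terms of these. For $i\le N$ and $j\le g$, let $x_i^j$ lie in the unit ball of $\mathbb R^d$, and let $A_i^j$ be a $k_j\times d$ matrix of operator norm at most $1$. Suppose that for all $i\ne i'$ some $j$ satisfies $|A_i^j(x_{i'}^j-x_i^j)|>\varepsilon$. Then*
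$$N=O\Big(\varepsilon^{-\left(\sum_j(1-2^{-k_j})+\eta\right)d}\Big).$$

## 1.2 Related Work

Driemel, Krivošija and Sohler [9] introduced the objective, and Buchin et al. [6] gave constant-factor approximations and hardness results. The closest work is the thesis [16]. Theorems 1 and 2 give the optimal exponents for its two center constructions in high dimension, apart from the case $l\le2<m$. For points, the grid bound $O(k\varepsilon^{-d})$ is due to Agarwal and Procopiuc [2], and $\varepsilon$-kernels give exponent $(d-1)/2$ for one center [1]. The median objective behaves differently, since sampling gives coresets whose size does not depend on $d$ [14].

Bourneuf and Pilipczuk [5] and Kluk et al. [13] bound center coresets in planar metrics by excluding large ladder-like and matching-like patterns. We use this principle too, with the term *comatching* from [13].

Cohen, Pohoata and Zakharov [8] consider points in the unit square, each with a line through it that stays $\varepsilon$ away from the other points. They show that there are at most $\varepsilon^{-3/2-o(1)}$ such points. Pohoata [15] proved this sharp, and Hunter et al. [12] give constructions for lines in higher dimensions. From [8] we take the rescaling of phase-space boxes and the choice of an extremal box. We also take the plan, which goes back to Roth, of proving an initial estimate at a coarse scale and passing to fine scales by Fourier decay. Our initial estimate (Lemma 13) needs a different argument, because it must hold for several correlated factors at once.

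Lemma 8 is in the spirit of ordered stabbing [11]. The pairing argument in Step 3 of Lemma 13 is a common-neighborhood count of the kind used in dependent random choice [7].

# 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

## 2.1 Curves and $\varepsilon$-coresets

A *matching* of two curves is a pair of continuous monotone traversals. The Fréchet distance $d_F$ is the minimum, over matchings, of the largest distance between matched points. It is computable in polynomial time [3]. We use three standard facts.

- The distance of two segments is the larger of the two distances between corresponding endpoints.
- Moving every vertex by at most $\delta$ moves a curve by at most $\delta$.
- A curve with vertices $v_1,\dots,v_m$ is within $r$ of a segment $\overline{ab}$ exactly when there are points $a=w_1,\dots,w_m=b$, in order along the segment, with $|v_i-w_i|\le r$.

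Let $d_F(\tau,C)=\min_{c\in C}d_F(\tau,c)$ and $\mathrm{cost}(T,C)=\max_{\tau\in T}d_F(\tau,C)$. A *center set* is a non-empty set of at most $k$ curves with $l$ vertices each. Vertices may repeat.

**Definition 4.** A set $S\subseteq T$ is an *$\varepsilon$-coreset* if $\mathrm{cost}(S,C)\ge(1-\varepsilon)\,\mathrm{cost}(T,C)$ for every center set $C$.

## 2.2 Flags and Boxes

In Sections 2.2, 2.3 and 3.3 no clustering occurs. There we fix a *type* $(k_1,\dots,k_g)$, and $k=\sum_jk_j$ denotes its *rank*. Constants $C,c>0$ may depend on $d$, $k$ and a parameter $\sigma$ introduced later. Constants in $O_k(\cdot)$ depend only on $k$.

A *flag* is a tuple $p=(x^j,y^j,A^j)_{j\le g}$ with $x^j\in\mathbb R^d$, $y^j\in\mathbb R^{k_j}$ and $A^j\in\mathbb R^{k_j\times d}$. In each *block* $j$ it describes a point and a flat through that point. Let $\Omega$ be the set of flags all of whose components have norm at most $1$. Define $z(p,q)\in\mathbb R^k$ by
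$$z^j(p,q)=y_q^j-y_p^j-A_p^j(x_q^j-x_p^j).$$
On $\Omega$ we have $|z^j|\le4$.

A *shape* is a tuple $S=(r_j,M_j)_j$, where $0<r_j\le1$ and $M_j$ is an invertible $k_j\times k_j$ matrix with $\|M_j\|\le1$. Its *coordinates* are $a_j=\ln(1/r_j)$ and $b_j=\ln(1/|\det M_j|)$. Its *depth* is $|S|=\sum_j(a_j+b_j)$. A *box* $B$ of shape $S$ is a map that acts on each block as
$$(x,y,A)\mapsto(x_0+rx,\ y_0+rA_0x+rMy,\ A_0+MA),$$
with arbitrary $x_0,y_0,A_0$. We also write $B$ for the set $B(\Omega)$. This set does not change if $M$ is multiplied on the right by an orthogonal matrix.

A composition $BB'$ of boxes is a box. Shapes multiply and coordinates add. With $M_B=\bigoplus_jr_jM_j$ we have
$$z(Bp,Bq)=M_B\,z(p,q),\qquad\|M_B\|\le1,\qquad\|M_B^{-1}\|\le e^{|B|}.\tag1$$

The *$S$-diameter* of a set of flags is its diameter in the seminorm $\max_j\max(|x^j|/r_j,\|M_j^{-1}A^j\|)$.

**Observation 5.** *A subset of $\Omega$ with $S$-diameter at most $4$ is covered by $Ce^{k|S|}$ boxes of shape $S$.*

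Indeed, split it into $C$ sets of diameter at most $1$ and take $x_0,A_0$ from each. In each block, the bounded vector $y-A_0(x-x_0)$ then lies in one of $C/|\det(rM)|$ translates of the image of the unit ball under $rM$.

All measures are finitely supported in $\Omega$. We write $\Pr_\nu$ for the probability over two independent samples $p,q$ from $\nu$, and $\nu^*(S)$ for the largest mass of a box of shape $S$.

We may *delete rows* of $(y^j,A^j)$, dropping a block when it has no rows left. Let $\bar\nu$ be the resulting image of $\nu$. Pad a shape $S$ of the smaller type with identity matrices, and with $r_j=1$ in dropped blocks, to obtain $\tilde S$. Observation 5 gives
$$\bar\nu^*(S)\le Ce^{k|S|}\,\nu^*(\tilde S).\tag2$$

If $0\ne\nu_1\le\nu$ is supported in a box $B$, we pull it back by $B$ and normalize it to a probability measure. The result is a *piece* of $\nu$, of *depth* $|B|$ and *mass* $\nu_1(\Omega)$. A piece of a piece is a piece.

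A *weight* is a function $\psi(S)=\sum_j(\alpha_ja_j+\beta_jb_j)$. It has *margin* $\eta$ if $\alpha_j+\beta_j\ge1+\eta$ for all $j$. A probability measure $\nu$ is *$\psi$-spread with defect $h$ up to depth $H$* if
$$\nu^*(S)\le e^{d(h-\psi(S))}\qquad\text{whenever }|S|\le H.$$

## 2.3 Fourier Estimates

For $\theta\in\mathbb R^k$ let
$$D_\nu(\theta)=\sup_{|u|,|v|\le1}\Big|\iint u(p)v(q)e^{i\theta\cdot z(p,q)}\,d\nu(p)\,d\nu(q)\Big|.$$
By (1), a piece $\nu'$ of mass $\mu$ in a box $B$ satisfies
$$D_{\nu'}(\theta)\le\mu^{-2}D_\nu(M_B^{-\top}\theta),\qquad|\theta|\le|M_B^{-\top}\theta|\le e^{|B|}|\theta|.\tag3$$

We use the double large sieve of Bombieri and Iwaniec [4, Lemma 2.4]. For finitely many $x,\xi\in\mathbb R^N$ with $|x_i|\le X_i$ and $|\xi_i|\le Y_i$, it states that
$$\Big|\sum_{x,\xi}u(x)v(\xi)e^{2\pi i x\cdot\xi}\Big|^2\le C_N\prod_i(1+X_iY_i)\sum_{\substack{|x_i-x_i'|\le1/(2Y_i)\\ \text{for all }i}}|u(x)u(x')|\sum_{\substack{|\xi_i-\xi_i'|\le1/(2X_i)\\ \text{for all }i}}|v(\xi)v(\xi')|.$$

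Put $R_j=\max(1,|\theta^j|)$ and $R=\prod_jR_j$, so that $R\ge c(1+|\theta|)$. Let $M_{\theta^j}$ scale the direction of $\theta^j$ by $1/R_j$ and fix its orthogonal complement. The shapes $S_x=(1/R_j,I)_j$ and $S_A=(1,M_{\theta^j})_j$ both have depth $\ln R$.

**Proposition 6.** *Every probability measure satisfies*
$$D_\nu(\theta)^2\le CR^{d+2k}\,\nu^*(S_x)\,\nu^*(S_A).\tag4$$
*If $\nu$ is $\psi$-spread with defect $h$ up to depth $H$, where $\psi$ has margin $14\sigma$ and $\sigma d\ge k$, then*
$$D_\nu(\theta)\le Ce^{dh}(1+|\theta|)^{-6\sigma d}\qquad\text{for }|\theta|\le e^{H/k}.\tag5$$

*Proof.* Apart from terms that depend on $p$ alone or on $q$ alone, $\theta\cdot z$ equals $-\sum_j\xi_p^j\cdot x_q^j$. Here $\xi_p^j=(A_p^j)^\top\theta^j$ has norm at most $R_j$. The double large sieve bounds $D_\nu(\theta)^2$ by $CR^d$ times two factors. The first is the largest mass of a set on which each $x^j$ lies in a ball of radius $1/R_j$. The second is the largest mass of a set on which each $\xi^j$ lies in a unit ball. The first set has $S_x$-diameter at most $4$ and the second has $S_A$-diameter at most $4$. Observation 5 gives (4), and (5) follows. ∎

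# 3 $\varepsilon$-coresets for the $(k,l)$-Center Objective

## 3.1 An $\varepsilon$-coreset Construction

We put the grid on the centers and choose input curves greedily. The same algorithm handles segments with $l=2$ and $\Lambda$-bounded curves with $l\ge3$.

**Algorithm 1.** Let $\delta=\varepsilon/8$.

1. Run Gonzalez' algorithm [10] on $T$. It returns $k$ representatives from $T$, their cost $R$, and a partition into groups, each within $R$ of its representative. Put the representatives into $S$. If $R=0$, return $S$.
2. Go through every group $G$, with representative $\tau_0$, and every $\rho\in\{R,2R,4R,\dots\}$ with $\rho\le2R/\varepsilon$. For $l\ge3$, skip $\rho$ if $\operatorname{diam}\tau_0>\Lambda\rho$.
   - Let $\mathcal Q$ consist of all center sets whose curves have vertices in $(\delta\rho/\sqrt d)\mathbb Z^d$ and lie within $3\rho$ of $\tau_0$.
   - Say that $\tau\in G$ *serves* $C\in\mathcal Q$ if $d_F(\tau,C)\ge\mathrm{cost}(G,C)-2\delta\rho$.
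   - While $\mathcal Q$ has members not served by $S\cap G$, add to $S$ a curve that serves the most of them.
3. Return $S$.

### Correctness Analysis of Algorithm 1

*Proof of Theorems 1(a) and 2(a).* Assume $R>0$. Let $C$ be a center set, and let $D=\mathrm{cost}(T,C)$ be attained in the group $G$. Gonzalez' algorithm exhibits $k+1$ curves at pairwise distance at least $R$, so $D\ge R/2$. If $D\ge R/\varepsilon$, then $d_F(\tau_0,C)\ge D-R\ge(1-\varepsilon)D$.

Otherwise take the least scale $\rho\ge D$. It satisfies $\rho\le2D$ and is not skipped. Centers farther than $2\rho$ from $\tau_0$ are farther than $D$ from all of $G$. At least one center remains. Rounding the remaining centers to the grid gives some $C'\in\mathcal Q$ with $\mathrm{cost}(G,C')\ge D-\delta\rho$. A curve that serves $C'$ has distance at least $D-4\delta\rho\ge(1-\varepsilon)D$ from $C$. Hence $S$ is an $\varepsilon$-coreset.

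To bound its size, fix $G$ and $\rho$. For each $C\in\mathcal Q$ choose a curve $\tau_C\in G$ farthest from $C$. A *comatching* is a subfamily of $\mathcal Q$ in which no $\tau_C$ serves a member other than $C$. Let $N$ be the largest size of a comatching.

Let $\mathcal Q'$ be the unserved family at some moment. Join two of its members if the chosen curve of one serves the other. Independent sets are comatchings, so by Turán's theorem the average degree is at least $|\mathcal Q'|/N-1$. Each $\tau_C$ also serves $C$. Thus some curve serves at least $|\mathcal Q'|/(2N)$ members, and the loop ends after $O(N\log(2|\mathcal Q|))$ rounds.

There are $O(\log(2/\varepsilon))$ scales. The size of $\mathcal Q$ is polynomial in $1/\varepsilon$ for segments and in $\Lambda/\varepsilon$ otherwise. Lemma 7 below, applied with $\eta/2$, now gives the stated sizes. ∎

**Deferred lemmas.**

**Lemma 7.** *Let $\eta>0$ and let $d$ be sufficiently large. For segments, $N=O(\delta^{-(e_k+\eta)d})$. For $l\ge3$, $N=O(\Lambda^{k(l-2)}\delta^{-(k(l-1)+\eta)d})$.*

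*Proof.* Scale so that $\rho=1$, and fix a comatching.

*Segments.* For each $c\in C$, choose an endpoint at which $d_F(\tau_C,c)$ is attained. Take the unit vector from that endpoint of $c$ towards the corresponding endpoint of $\tau_C$, choosing arbitrarily if they coincide. Losing a constant factor, assume that every $C$ has $k_1$ vectors at the initial point and $k_2$ at the end point, where $k_1+k_2\le k$.

Divide these vectors by $\sqrt k$ and use them as the rows of $A_C^1$ and $A_C^2$. Let $x_C^1,x_C^2$ be the endpoints of $\tau_C$ minus those of $\tau_0$. If $|A_C^j(x_{C'}^j-x_C^j)|\le\delta/\sqrt k$ for both $j$, then $d_F(\tau_{C'},c)\ge d_F(\tau_C,c)-\delta$ for all $c\in C$. Then $\tau_{C'}$ serves $C$, so $C'=C$. Theorem 3 therefore applies, with empty blocks omitted, and $2-2^{-k_1}-2^{-k_2}\le e_k$.

*Curves.* All curves occurring in $\mathcal Q$ lie within $6$ of any one of them, which has $l-1$ edges of length $O(\Lambda)$. So each vertex has $O(\Lambda\delta^{-d})$ possible positions. Order each center set. Losing a factor $O((\Lambda\delta^{-d})^{k(l-2)}/\delta)$, we may assume that:

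- all center sets have the same cardinality;
- corresponding centers have the same interior vertices;
- there is an $r$ with $r<\mathrm{cost}(G,C)\le r+\delta$ for all $C$.

For each $c\in C$, Lemma 8 applied to $\tau_C$ gives unit vectors $u,u'$. Form two blocks of rank one, with points $(c(0)-\tau_0(0))/3$ and $(c(1)-\tau_0(1))/3$ and with rows $u$ and $u'$. If $|A_C^j(x_{C'}^j-x_C^j)|\le\delta/3$ in all blocks, then $d_F(\tau_C,C')\ge r-\delta$, and $\tau_C$ serves $C'$. There are at most $2k$ blocks, so Theorem 3 leaves $O(\delta^{-(k+\eta/2)d})$ center sets. The extra factor $1/\delta$ is absorbed when $d\ge2/\eta$. ∎

**Lemma 8.** *Let $c$ have vertices $c_1,\dots,c_l$ with $l\ge3$, and let $d_F(\tau,c)>r$. There are unit vectors $u,u'$ with the following property. If $\delta\ge0$, $\langle u,a-c_1\rangle\ge-\delta$ and $\langle u',b-c_l\rangle\ge-\delta$, then the curve $(a,c_2,\dots,c_{l-1},b)$ has distance at least $r-\delta$ from $\tau$.*

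*Proof.* Let $K_t=\{a:d_F(\tau[0,t],\overline{ac_2})\le r\}$. We first show that $K_t$ is convex. Translate so that $c_2=0$, and let $v_i$ be the vertices of $\tau[0,t]$. Then $a\in K_t$ means that $|v_i-s_ia|\le r$ for some sequence $s_i$ that decreases weakly from $1$ to $0$.

Given such data for $a$ and $a'$, and $\mu\in(0,1)$, put $s_i''=((1-\mu)/s_i+\mu/s_i')^{-1}$, with value $0$ if $s_is_i'=0$. This sequence also decreases weakly from $1$ to $0$. Moreover, $s_i''((1-\mu)a+\mu a')$ is a convex combination of $s_ia$ and $s_i'a'$. This proves convexity.

Next, the sets $K_t$ form a chain. If $t<t'$ and $K_t\ne\emptyset$, then $|\tau(t)-c_2|\le r$. Any matching for $\tau[0,t']$ can be stopped at $\tau(t)$, which then waits while the segment is completed. So $K_{t'}\subseteq K_t$.

The union $K$ of those $K_t$ that miss $c_1$ is therefore convex. Choose a unit vector $u$ with $\langle u,a-c_1\rangle\le0$ for all $a\in K$. Choose $u'$ in the same way, using suffixes of $\tau$.

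Suppose that both inner products are positive and that the new curve is within $r$ of $\tau$. Let the matching send $c_2$ to $\tau(t)$. Then $a\in K_t\setminus K$, so $c_1\in K_t$, and we can replace $a$ by $c_1$. Likewise we can replace $b$ by $c_l$. This contradicts $d_F(\tau,c)>r$. The general case follows by moving $a$ and $b$ along $u$ and $u'$ by slightly more than $\delta$. ∎

### Time Complexity Analysis of Algorithm 1

Step 1 computes $O(n)$ Fréchet distances. In Step 2, the first and last vertices of a candidate lie within $3\rho$ of the endpoints of $\tau_0$. Its interior vertices lie within $(\Lambda+3)\rho$ of $\tau_0(0)$. So $\mathcal Q$ can be listed in time $\mathrm{poly}(m,\Lambda,1/\varepsilon)$, with no dependence on $\Lambda$ for segments. The serving relation needs $O(n|\mathcal Q|)$ distances, and each of the at most $|\mathcal Q|$ rounds takes time $O(n|\mathcal Q|)$. This gives the stated running-times.

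## 3.2 Lower Bounds

In both proofs we construct a set $T$ and constants $r,c>0$ with the following property. Each $\tau\in T$ has a center set at distance at least $r$ from $\tau$ and at most $r-c\varepsilon$ from all other curves. A $(c\varepsilon/2r)$-coreset must then contain all of $T$, and rescaling $\varepsilon$ gives the claim.

These center sets also distinguish all non-empty subsets of $T$. So the same lower bounds hold for the number of bits in any summary that approximates all costs.

### Line Segments

*Proof of Theorem 1(b).* Apply Lemma 9 below with $j=\lfloor k/2\rfloor$ and with $j=\lceil k/2\rceil$, using the same $r$. This gives point sets $P_1$ and $P_2$. For $j=0$, use the set $\{0\}$ and no centers. Let $T$ consist of all segments from $P_1$ to $P_2$.

For $\overline{ab}\in T$, take the segments from the centers of $a$ to $0$, and from $0$ to the centers of $b$. These $k$ segments have distance $r$ from $\overline{ab}$. Any other member of $T$ differs from $\overline{ab}$ in an endpoint, so it is within $\sqrt{r^2-\varepsilon/4}$ of one of them. Finally, $|T|=\Omega(\varepsilon^{-(e_kd-k)})$. ∎

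**Lemma 9.** *Let $1\le j<d$, let $r$ be a sufficiently large constant, and let $\varepsilon$ be small. The ball of radius $r/2$ about $0$ contains a set $P$ of $\Omega(\varepsilon^{-(1-2^{-j})(d-j)})$ points with the following property. For each $p\in P$ there are $j$ centers at distance $r$ from $p$ such that every other point of $P$ is within $\sqrt{r^2-\varepsilon/4}$ of one of them.*

*Proof.* Let $h_i=\varepsilon^{1-2^{-i}}$, so that $h_i^2=\varepsilon h_{i-1}$. Choose digits $g_i\in\{0,\dots,\lfloor h_{i-1}/(4h_i)\rfloor\}^{d-j}$ for $i=1,\dots,j$, and put
$$x_{\ge i}=\sum_{s\ge i}h_sg_s,\qquad y_i=-\frac{|x_{\ge i}|^2}{h_{i-1}},\qquad p=(x_{\ge1},y_1,\dots,y_j).$$
The coordinates of $x_{\ge i}$ lie in $[0,h_{i-1}/2]$. We obtain $\Omega(h_j^{-(d-j)})$ points of bounded norm. Let $u_i=(2x_{\ge i}/h_{i-1},\mathbf e_i)$, where $\mathbf e_i$ is the $i$th unit vector of $\mathbb R^j$. Its norm is bounded. The centers of $p$ are $c_i=p-ru_i/|u_i|$.

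Let the digits of $q$ first differ from those of $p$ at position $i$, and let $t$ be the distance between their $x$-parts. Then $t\ge h_i/2$ and $\langle u_i,q-p\rangle=-t^2/h_{i-1}$. Also $|q-p|=O(t)$, because $y_s$ changes by $O(t)$ for $s\le i$, while $|y_s|=O(h_i)$ for $s>i$. For large $r$ we get
$$|q-c_i|^2=r^2-\frac{2rt^2}{|u_i|h_{i-1}}+O(t^2)\le r^2-\frac{t^2}{h_{i-1}}\le r^2-\frac\varepsilon4.\qquad∎$$

### Polygonal Curves

*Proof of Theorem 2(b).* Choose orthonormal vectors $f_1,f_l$ and $f_j^a$ for $a\le k$ and $2\le j\le l-1$. Write $f_1^a=f_1$ and $f_l^a=f_l$. Their orthogonal complement $E$ has dimension $d'\ge d-kl$ and an orthonormal basis $\mathbf e_1,\dots,\mathbf e_{d'}$. Let $r=0.9$ and $\mu=0.01$, and let $\kappa>0$ be sufficiently small in terms of $d$.

*The centers.* An *index* $\pi$ specifies the following data for each $a$, which we omit from the notation:

- points $s_2,\dots,s_{l-1}$ of the grid $\varepsilon\mathbb Z^{d'}\subset E$, of norm at most $\kappa$;
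- points $w_1,w_{l-1}$ from a fixed maximal $\sqrt\varepsilon$-separated subset of the sphere of radius $\kappa$ in $E$.

There are $\Omega(\varepsilon^{-k((l-1)d'-1)})$ indices, which is at least the claimed number. Put $s_1=2w_1-s_2$ and $s_l=2w_{l-1}-s_{l-1}$. The $a$th center of $\pi$ has vertices $c_j=f_j+s_j$. Let $m_j$ be the midpoint of its $j$th edge. The $E$-components of $m_1$ and $m_{l-1}$ are $w_1$ and $w_{l-1}$.

*The input curves.* The curve $\tau_\pi$ visits a list of *tips* and returns to $0$ between consecutive tips. There are three kinds.

- The *key* of $c_j$ is $0.15f_j$.
- The *gates* of an interior vertex $c_j$ are the $2d'$ points $c_j-r(\sqrt{1-\mu^2}f_j\pm\mu\mathbf e_i)$.
- The *blocker* of edge $j$ is $B_j=m_j-ru_j/|u_j|$, where $u_j=f_j+f_{j+1}+4w_j+\lambda_j(f_{j+1}-f_j)$. Here $w_j=0$ for $1<j<l-1$, and $\lambda_j=O(\kappa^2)$ is chosen to make $u_j$ orthogonal to the edge.

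The list starts with $l$ copies of $0.15f_1$. Next come the keys of all interior vertices, in increasing order for each center. Then, for each center in turn, comes the sequence
$$B_{l-1},\ \text{gates of }c_{l-1},\ B_{l-2},\ \dots,\ \text{gates of }c_2,\ B_1.$$
The list ends with the interior keys again, followed by $0.15f_l$.

Keys and gates have norm at most $0.15$. Also $B_j=-t(f_j+f_{j+1})+O(\kappa)$, where $t=r/\sqrt2-1/2<0.137$. So $\tau_\pi$ has diameter at most $0.4$. Its initial oscillations keep it at distance at least $0.075$ from every curve with $l$ vertices. Hence the set of all $\tau_\pi$ is $6$-bounded.

*The centers of $\pi$ are far from $\tau_\pi$.* Fix one of them. The blocker $B_j$ has distance $r$ from edge $j$. The part of $\tau_\pi$ from $B_j$ to $B_{j-1}$ stays at distance at least $r$ from $c_j$. For the segments between $0$ and these two blockers, this holds because their $f_j$-coordinate is not positive. For a gate $v=c_j-ru$, it holds because both $\langle u,c_j-v\rangle$ and $\langle u,c_j\rangle$ are at least $r$.

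Consider a matching of cost below $r$. When $\tau_\pi$ is at $B_{l-1}$, the center has not reached $c_{l-1}$. By downward induction, it has not reached $c_j$ when $\tau_\pi$ is at $B_j$. For $j=1$ this is impossible.

*Every other index has a center near $\tau_\pi$.* Let $\pi'$ differ from $\pi$ in the data of center $a$. Denote the vertices and midpoints of that center of $\pi'$ by $c_j'$ and $m_j'$.

The point $m_j'$ is within $0.87$ of $0$ and of all tips, except possibly the blocker $B_j$ of center $a$. For keys and gates, use $0.15+1/\sqrt2<0.86$. For the other blockers, the squared distance is at most $t^2+(t+\frac12)^2+\frac14+O(\kappa)<0.7$. So the center can wait at $m_j'$ during every excursion but one. It can pass a vertex while $\tau_\pi$ waits at the corresponding key.

If $s_j'\ne s_j$ for an interior $j$, a suitable gate $v$ satisfies
$$|c_j'-v|^2=r^2-2r\mu|s_j'-s_j|_\infty+|s_j'-s_j|^2\le r^2-r\mu\varepsilon.$$
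The center uses the first keys to reach $m_{j-1}'$ and waits until $\tau_\pi$ arrives at $v$. It then moves to $m_j'$, and later finishes with the second keys. Since $B_j$ comes before $v$ and $B_{j-1}$ comes after it, neither interferes.

Otherwise $w_j'\ne w_j$ for $j=1$ or $j=l-1$. Since $\langle w_j,w_j'-w_j\rangle=-|w_j'-w_j|^2/2$ and $|u_j|\le1.5$,
$$|m_j'-B_j|^2=r^2+(1-4r/|u_j|)\,|w_j'-w_j|^2\le r^2-\varepsilon.$$
Now the center can wait at $m_j'$ from the first keys to the second. In both cases the distance is $r-\Omega(\varepsilon)$. ∎

## 3.3 The Direct-Sum Theorem

Let $0<\sigma<1/100$ and $\sigma d\ge k+2$. We look for a piece on which the distribution of $z$ is smooth and not too small near $0$. Such a distribution has enough mass in much smaller neighborhoods of $0$ as well.

**Definition 10.** A probability measure $\nu$ is *$(K,H)$-good* if
$$D_\nu(\theta)\le e^{\sigma dK}(1+|\theta|)^{-5\sigma d}\tag{G1}$$
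for all $|\theta|\le e^{H/(2k)}$, and
$$\Pr\nolimits_\nu[\,|z|\le e^{-K}\,]\ge e^{-2\sigma dK}.\tag{G2}$$

For a block-diagonal matrix $N=\bigoplus_jN_j$, let $\gamma_{j,1}\ge\gamma_{j,2}\ge\dots$ be the numbers $\max(0,\ln s)$, where $s$ runs over the singular values of $N_j$. Put $\gamma_{j,k_j+1}=0$ and
$$\Phi(N)=\sum_j\Big(20\sigma\gamma_{j,1}+\sum_i2^{-i}\gamma_{j,i}\Big).$$

*Proof of Theorem 3.* We use Lemmas 11–13, which are deferred. Choose $\sigma<2^{-k}$ small in terms of $\eta$ and $k$. Setting $y=0$ turns the data into a set $X\subset\Omega$ with $|z(p,q)|>\varepsilon$ for $p\ne q$. We may assume that $\varepsilon$ is small. Put $\delta=\varepsilon^{1+2\sigma}$, so that $\varepsilon/\delta\ge2\delta^{-\sigma}$.

Choose a box $B$ that maximizes $|X\cap B|\,e^{-d\Phi(M_B/\delta)}$ up to a factor $2$. Comparison with the identity box gives
$$|X|\le2\,\delta^{-(\sum_j(1-2^{-k_j})+20g\sigma)d}\,|X\cap B|.$$
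It suffices to prove that $|X\cap B|\le C\delta^{-5\sigma d}$.

Let $\nu$ be uniform on $B^{-1}(X\cap B)$, and let $N=M_B/\delta$. We may multiply each $N_j$ on the right by an orthogonal matrix without changing the set $B$. Orthogonal factors on the left affect neither $\Phi$ nor $|Nz|$. So assume that each $N_j$ is diagonal, with positive entries in weakly decreasing order. Distinct points of $\nu$ have $|Nz|>2\delta^{-\sigma}$, and every box $B'$ satisfies
$$\nu(B')\le2e^{d(\Phi(NM_{B'})-\Phi(N))}.\tag6$$

*Deleting rows.* Let $H$ be a large constant. In block $j$, let $k_j'$ be the largest $i$ with $\gamma_{j,i}-\gamma_{j,i+1}\ge H$, or $0$ if there is none. Delete all later rows, obtaining $\bar\nu$ and $\bar N$. The deleted entries of $N$ are at most $e^{kH}$, so they contribute at most $\delta^{-\sigma}$ to $|Nz|$. If no row remains, then $|X\cap B|=1$. Otherwise
$$\Pr\nolimits_{\bar\nu}[\,|\bar Nz|\le\delta^{-\sigma}\,]=1/|X\cap B|.\tag7$$

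*Finding a good piece.* Consider a shape of the smaller type with depth at most $H$, padded as in (2). When we multiply $N$ by it, the gap keeps the first $k_j'$ singular values of block $j$ on top and at least $1$. Each of their logarithms drops by at least $a_j$, and their sum drops by $k_j'a_j+b_j$. So block $j$ lowers $\Phi$ by at least
$$(1-2^{-k_j'}+20\sigma)a_j+2^{-k_j'}b_j.$$
By (2) and (6), $\bar\nu$ is spread up to depth $H$ for a weight of margin $18\sigma$, with a defect that does not depend on $H$. Only finitely many types and weights occur.

Take $K_0$ from Lemma 12. Lemma 13 gives a constant $H_0$, independent of $H$, and a $(K,H)$-good piece $\nu'$ of $\bar\nu$. It lies in a box $B'$ with $|B'|\le H_0$, its mass is at least $e^{-H_0}$, and $K_0\le K\le H_0$. Put $N'=\bar NM_{B'}$. Then $\|N'\|\le1/\delta$, and $\|N'^{-1}\|\le e^{-H_0}$ if $H\ge2H_0$.

*High frequencies.* Let $|N'^{-\top}\theta|\le1$, and put $\theta_1=M_{B'}^{-\top}\theta$. Then $|\bar N^{-1}\theta_1|\le1$. Apply (4) to $\bar\nu$ and $\theta_1$. Bound the two masses by (2) and (6), and use Lemma 11 in each block with $|\theta_1^j|>1$. This gives
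$$D_{\bar\nu}(\theta_1)^2\le CR^{d+4k-(1+20\sigma)d}.$$
By (3), $D_{\nu'}(\theta)\le Ce^{2H_0}(1+|\theta|)^{-6\sigma d}$. For large $H$, this implies (G1) when $|\theta|>e^{H/(2k)}$. For smaller $\theta$, (G1) holds because $\nu'$ is good.

Lemma 12 now shows that the probability in (7) is at least $e^{-2H_0}\delta^{5\sigma d}$. ∎

**Deferred lemmas.** The first one explains the coefficients $2^{-i}$.

**Lemma 11.** *Consider one block, with $N$ positive and diagonal. Let $\theta$ be supported on the coordinates where the entries of $N$ are at least $1$. If $|\theta|=R\ge1$ and $|N^{-1}\theta|\le1$, then*
$$\Phi(N/R)+\Phi(NM_\theta)\le2\Phi(N)-(1+20\sigma)\ln R+k.$$

*Proof.* Let $u=\ln R$. Since $R\le\|N\|$, we have $u\le\gamma_1$. Thus
$$\Phi(N)-\Phi(N/R)=20\sigma u+\sum_i2^{-i}\min(\gamma_i,u).$$

Let $\Delta_i$ be the decrease of $\gamma_i$ on passing to $NM_\theta$. The matrix $NM_\theta^2N$ is $N^2$ minus a positive semidefinite matrix of rank at most one. Interlacing gives $0\le\Delta_i\le\gamma_i-\gamma_{i+1}$.

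Restrict to the coordinates where $N\ge1$. There the determinant drops by the factor $R$, and
$$\|(NM_\theta)^{-1}\|\le1+(R-1)|N^{-1}\theta|/R\le2.$$
So these singular values stay at least $1/2$, while the others do not change. Hence $u-k\le\sum_i\Delta_i\le u$. It follows that $\min(\gamma_i,u)\ge\sum_{s\ge i}\Delta_s$, and therefore
$$\sum_i2^{-i}\big(\min(\gamma_i,u)+\Delta_i\big)\ge\sum_s\Delta_s\Big(\sum_{i\le s}2^{-i}+2^{-s}\Big)=\sum_s\Delta_s\ge u-k.\qquad∎$$

**Lemma 12.** *There is a $K_0$ such that for every $H_0$ the following holds for all sufficiently small $\delta$. Let $K_0\le K\le H_0$, $\|N\|\le1/\delta$ and $\|N^{-1}\|\le e^{-H_0}$. Suppose that $\nu$ satisfies (G2), and satisfies (G1) whenever $|N^{-\top}\theta|\le1$. Then*
$$\Pr\nolimits_\nu[\,|Nz|\le\delta^{-\sigma}\,]\ge\delta^{5\sigma d}.$$

*Proof.* Fix a Schwartz function $\varphi\ge0$ on $\mathbb R^k$ with $\varphi(0)>0$ and Fourier support in the unit ball. Let
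$$f(u)=|\det N|\cdot\mathbb E\,\varphi(N(u-z)).$$
Put $m=\lceil4\sigma d\rceil$, so that $m+k+1\le5\sigma d$. By (G1) and Fourier inversion, all derivatives of $f$ of order $m$ are bounded by $Ce^{\sigma dK}$.

By (G2) and $\|N^{-1}\|\le e^{-K}$, the integral of $f$ over $|u|\le2e^{-K}$ is at least $ce^{-2\sigma dK}$. So is its maximum on this ball. There $f$ differs by at most $Ce^{-3\sigma dK}$ from its Taylor polynomial $P$ of degree $m-1$ at $0$. For large $K_0$, some coefficient of $P$ therefore has absolute value at least $ce^{-2\sigma dH_0}$.

By equivalence of norms on polynomials of degree below $m$,
$$\max_{|u|\le\delta}f(u)\ge ce^{-2\sigma dH_0}\delta^{m-1}-Ce^{\sigma dH_0}\delta^m\ge\delta^m.$$
On the other hand, $|u|\le\delta$ implies $|Nu|\le1$. The rapid decay of $\varphi$ then gives
$$f(u)\le C\delta^{-k}\big(\Pr\nolimits_\nu[\,|Nz|\le\delta^{-\sigma}\,]+\delta^{m+k+1}\big).$$
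So the probability is at least $\delta^{m+k+1}$ for small $\delta$. ∎

The last two lemmas are proved together, by induction on the rank.

**Lemma 13.** *Let $d\ge d_0(k,\sigma)$, and let $\psi$ have margin $16\sigma$. For all $h$ and $K_0$ there is an $H_0$ with the following property. If $H\ge H_0$ and $\nu$ is $\psi$-spread with defect $h$ up to depth $H$, then $\nu$ has a $(K,H)$-good piece of depth at most $H_0$ and mass at least $e^{-H_0}$, with $K_0\le K\le H_0$.*

**Lemma 14.** *Let $0<\eta<1/10$, $\zeta(\eta)=(\eta/18)^2$ and $d\ge d_0(k,\eta)$. Let $\psi$ have margin $\eta$ and coefficients in $[0,2]$, and let $K$ be sufficiently large. If $\nu$ is $\psi$-spread with defect $\zeta(\eta)K$ up to depth $5kK$, then*
$$\Pr\nolimits_\nu[\,|z|\le e^{-K}\,]\ge e^{-\eta dK}.$$

For rank $0$, Lemma 14 is trivial.

*Proof of Lemma 14, given Lemma 13 for the same rank.* Put $\sigma=\eta/18$. Among boxes of depth at most $5kK$, let $B$ maximize $\nu(B)e^{d(\psi(B)-\sigma|B|)}$. Here and below such maxima exist, since the boxes of bounded depth that meet the support form a compact family on which mass is upper semicontinuous.

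The maximum is at least $1$. Since the defect is $\sigma^2K$, we get $|B|\le\sigma K$ and $\nu(B)\ge e^{-2\sigma dK}$. By maximality, the piece on $B$ is spread with defect $0$ up to depth $4kK$, for a weight of margin $16\sigma$.

Apply Lemma 13 with $H=4kK$. Then apply Lemma 12 to the good piece, with $\delta=e^{-2K}$ and $N=I/\delta$. By (1), the required probability is at least
$$e^{-4\sigma dK}\,e^{-2H_0}\,e^{-10\sigma dK}\ge e^{-\eta dK}.\qquad∎$$

*Proof of Lemma 13, given Lemma 14 for smaller ranks.* We try to pass to a piece that is spread for a better weight. If this fails, the measure has efficient covers by boxes of two incomparable shapes. These covers behave almost like independent partitions, which lets us treat the rows in two smaller groups.

Put $\lambda=\sigma/(6k)$ and $\eta_1=\zeta(\sigma/2)/2$. Choose positive constants
$$s_2\gg\xi\gg s_1\gg1/d_0,$$
each sufficiently small in terms of $k$, $\sigma$ and those before it.

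**Improving the weight.** Suppose that a coefficient of $\psi$ exceeds $1+\sigma$. There is a shape whose corresponding coordinate is $H$ and whose other coordinates vanish, such that $Ce^{(d+k)H}$ boxes of this shape cover $\Omega$. For large $H$ no measure is spread, and the claim is vacuous.

Let $Q_j=\alpha_j+\beta_j+\lambda\beta_j^2$ and $Q=\sum_jQ_j$. Call $\psi$ *admissible* if $\beta_j\ge0$ and $Q_j+\lambda Q\ge1+16\sigma$ for all $j$. It suffices to treat admissible weights with coefficients at most $1+\sigma$. Such a weight has $Q_j\le3$, margin $15\sigma$, and all coefficients at least $14\sigma$.

Put $\chi_j=1+2\lambda\beta_j\in[1,3/2]$ and $L_j(S)=\chi_ja_j-b_j$. A *tilt* of $\psi$ is a weight
$$\psi'(S)=\psi(S)\pm sL_j(S)-\kappa|S|,\qquad s\in\{s_1,s_2\},\qquad\kappa=\kappa(s)=\lambda^2s^2/12.$$
It changes $Q_j$ by
$$\lambda(s\pm\kappa)^2-(1+\chi_j)\kappa\ge\lambda s^2/2-3\kappa,$$
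and it lowers every other $Q_i$ by at most $3\kappa$. So $Q$ grows by at least $\lambda s^2/4$, and $\lambda Q$ grows by at least $3\kappa$. Hence $\psi'$ is admissible.

After boundedly many tilts a coefficient exceeds $1+\sigma$. By downward induction on $Q$, we may assume the lemma for all tilts of $\psi$, with defect $0$, the given $K_0$, and a common constant $H_0'$.

Choose $t$ large in terms of everything so far, including $d$ and $h$. Then choose $H_0$ large in terms of $t$. Since $d_0$ was chosen after the other constants, a term $O_k(t/d)$ is negligible against each multiple of $t$ that occurs below.

**An exit rule.** Let $u$ be at least a constant multiple of $t$. Suppose that we find a piece of $\nu$, of depth at most $2t$ and mass at least $e^{-5dt}$, which is both

- $\psi'$-spread with defect $0$ up to depth $u$, for some tilt $\psi'$, and
- $\psi$-spread with defect $\sigma u/(4k)$ up to depth $H-2t$.

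By induction it has a $(K,u)$-good piece $\nu'$. For $e^{u/(2k)}<|\theta|\le e^{H/(2k)}$, estimates (3) and (5) give
$$D_{\nu'}(\theta)\le Ce^{2H_0'}e^{\sigma du/(4k)}(1+|\theta|)^{-6\sigma d}\le(1+|\theta|)^{-5\sigma d}.$$
So $\nu'$ is $(K,H)$-good and we are done. From now on assume that this never happens.

**Refining a cover.** A *cover* is a triple $(\nu_1,S,\Delta)$ such that $\nu_1\le\nu$ has mass at least $e^{-O_k(t)}$, and its support lies in at most $e^{d(\psi(S)+\Delta)}$ boxes of shape $S$. The following operation will be used at most $k+2$ times.

Fix a tilt $\psi'$ and a compact family $\mathcal S$ of shapes that contains the identity, with $|S|+|S'|\le2t$ for all $S'\in\mathcal S$. Split the support of $\nu_1$ into parts, one for each box. While at least half of the mass remains, take a heaviest remaining part $P$, with its box $B$. Choose a box $B'$ with shape in $\mathcal S$ that maximizes $\nu_1(P\cap BB')e^{d\psi'(B')}$, and remove $P\cap BB'$.

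Put $\Delta(B')=\Delta\pm sL_j(B')+O_k(t/d)$. Comparison with the identity shows that
$$\nu_1(P\cap BB')\ge\exp\big(-d\,[\psi(BB')+\Delta(B')-\kappa|B'|]\big).\tag8$$
This has three consequences.

(i) Since $\nu$ is $\psi$-spread, $\kappa|B'|\le\Delta(B')$.

(ii) The piece on $P\cap BB'$ is $\psi$-spread with defect $\Delta(B')$ up to depth $H-2t$. By maximality, it is also $\psi'$-spread with defect $0$ up to depth $u$, provided that the shape of $B'B''$ lies in $\mathcal S$ whenever $|B''|\le u$.

(iii) For the shape $S'$ of one of the chosen boxes, there is a cover $(\nu_2,SS',\Delta(S'))$ with $\nu_2\le\nu_1$.

To see (iii), classify the shapes by rounding all their entries to precision $e^{-2t}/k^2$. There are $e^{O_k(t)}$ classes. Within a class, $r_j'/r_j$ and $\|M_j^{-1}M_j'\|$ are at most $2$, and the coordinates differ by $O_k(1)$. Keep the removed sets of a heaviest class. They are disjoint, so (8) bounds their number. Observation 5 covers each of them by $e^{O_k(t)}$ boxes of shape $SS'$.

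**Step 1: two incomparable shapes.** Refine the cover $(\nu,\mathrm{id},0)$ with $j=1$, $s=s_1$, sign $+$, and $\mathcal S=\{S':|S'|\le t\}$. Then refine the resulting measure, again starting from the identity shape, with sign $-$.

Put $\rho=\kappa(s_1)/(2s_1)$ and $w(B')=\max(|L_1(B')|,\rho t)$, which is at most $3t/2$. If a chosen box had $|B'|\le t-w(B')/4$, then by (ii) the exit rule would apply with $u=w(B')/4$. So $|B'|>t-w(B')/4\ge5t/8$. Now (i) gives $\pm L_1(B')\ge\rho t$, and hence $w(B')=\pm L_1(B')$.

We obtain one measure with two covers, of shapes $S_+$ and $S_-$. Put $w=L_1(S_+)-L_1(S_-)$, which lies in $[2\rho t,3t]$, and put $K=\xi w$. Both covers have third entry at most
$$s_1w+O_k(t/d)\le s_2K.$$

The depths of $S_+$ and $S_-$ differ by at most $w/4$. The absolute differences of their coordinates sum to at least $2w/3$. There are at most $2k$ coordinates, so each shape exceeds the other in some coordinate by at least $w/(10k)$.

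**Step 2: separating every block.** We arrange that $|a_j(S_+)-a_j(S_-)|\ge K$ for all $j$. While this fails for some $j$, refine the cover of shape $S_+$ using this $j$, step $s_2$, sign $+$, and
$$\mathcal S=\{S':a_j(S')\le3K,\ |S'|\le w/(40k^2)\}.$$
Each round adds at most $5s_2K$ to the third entry. During the first $k$ rounds, this entry stays at most
$$\Delta:=6ks_2K.$$
By (i) and the choice of $\xi$, every chosen box has $|B'|\le\Delta/\kappa(s_2)\le w/(40k^2)-K$. If also $a_j(B')\le2K$, the exit rule would apply with $u=K$. So $a_j(S_+)$ grows by more than $2K$, and block $j$ never fails again. Thus at most $k$ rounds occur.

In total the depth of $S_+$ grows by at most $w/(40k)$. Each shape therefore still exceeds the other in some coordinate by at least $w/(20k)\ge kK$.

**Step 3: the initial estimate.** Let $J_+$ be the set of blocks with $a_j(S_+)>a_j(S_-)$, and let $J_-$ be the rest. Exchanging the two shapes if necessary, assume that $J_+\ne\emptyset$.

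By the singular value decomposition, we may assume that $M_-=M_+D$ in each block, with $D$ positive and diagonal. Define two more shapes, block by block:
$$S_\wedge=\big(\max(r_+,r_-),\ \tfrac12M_+\max(I,D)\big),\qquad S_\vee=\big(\min(r_+,r_-),\ M_+\min(I,D)\big).$$
The factor $\frac12$ keeps the norm at most $1$.

If $J_-=\emptyset$, then $b_j(S_-)\ge b_j(S_+)+kK$ for some $j$. So some entry of $D$ in that block is at most $e^{-K}$, and we call its row *idle*. Let $I_+$ be the rows of the blocks in $J_+$, without the idle row if there is one. Let $I_-$ be the rows of the blocks in $J_-$. Both sets have fewer than $k$ elements.

Write $X\lesssim Y$ for $X\le e^{O_k(d\Delta)}Y$, and $X\approx Y$ if this holds in both directions. Put $\mu_\bullet=e^{-d\psi(S_\bullet)}$. Then
$$\mu_+\mu_-\approx\mu_\wedge\mu_\vee.\tag9$$

*Three partitions.* Take a maximal $1$-separated set for the seminorm of $S_\wedge$. Assign each flag to a nearest member, and subdivide by Observation 5. This partitions $\Omega$ into *cells*, each inside a box of shape $S_\wedge$. A box of shape $S_\pm$ has $S_\wedge$-diameter at most $4$, so it meets $e^{O_k(t)}$ cells.

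The support of our measure can therefore be partitioned into $\lesssim1/\mu_+$ sets $V$, each inside one cell and one box of shape $S_+$. It can likewise be partitioned into $\lesssim1/\mu_-$ sets $W$, for the shape $S_-$. Each $V\cap W$ has $S_\vee$-diameter at most $4$. As $\nu$ is spread, the masses of a set $V$, a set $W$, an intersection $V\cap W$ and a cell are $\lesssim\mu_+,\mu_-,\mu_\vee,\mu_\wedge$, respectively.

We make these bounds two-sided. First discard the sets $V$ that are lighter than $\mu_+$ by a sufficiently large factor $e^{O_k(d\Delta)}$. Each cell now contains $\lesssim\mu_\wedge/\mu_+$ sets $V$. By (9), there are $\lesssim1/\mu_\vee$ non-empty intersections $V\cap W$.

Next, repeatedly discard any $V$, $W$ or $V\cap W$ whose remaining mass is below its bound by another such factor. By the three counts, the factors can be chosen so that at most half of the mass is lost in total. In the remaining measure $\nu_0$, all non-empty sets satisfy
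$$\nu_0(V)\approx\mu_+,\qquad\nu_0(W)\approx\mu_-,\qquad\nu_0(V\cap W)\approx\mu_\vee.$$
From here on, all points belong to the support of $\nu_0$.

Fix a non-empty cell $\Gamma$. Any $W\subseteq\Gamma$ meets $\gtrsim\mu_-/\mu_\vee$ sets $V$, so $\nu_0(\Gamma)\approx\mu_\wedge$ by (9). The piece $\nu'$ on $\Gamma$ is thus $\psi$-spread with defect $O_k(\Delta)$ up to depth $H-2t$. So are the pieces on the sets $V$ and $W$. We will show that $\nu'$ is good.

*Comparing coordinates.* Write $z_\Gamma,z_V,z_W$ for $z$ in the coordinates of the respective boxes. We need two facts.

(a) For two points of one $W$, the vector $z_\Gamma$ equals $z_W$ times a diagonal matrix with entries at most $2$. The entry in an idle row is at most $2e^{-K}$. For two points of one $V$, the first statement holds with $z_V$. This follows from (1).

(b) Let $j\in J_+$ and $p\in\Gamma$, and let $q,q'$ lie in one $V\subseteq\Gamma$. Then $|z_\Gamma^j(p,q')-z_\Gamma^j(p,q)|\le12e^{-K}$. The same holds for $j\in J_-$, with $W$ in place of $V$. This follows from Step 2 and the identity
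$$z^j(p,q')-z^j(p,q)=z^j(q,q')+(A_q^j-A_p^j)(x_{q'}^j-x_q^j).$$
In the coordinates of $\Gamma$, the two terms have norm at most $8e^{-K}$ and $4e^{-K}$.

*The rows $I_+$.* By (2), deleting rows lowers the coefficients of the weight by at most $k/d$ and adds a constant to the defect. Since $s_2$ is small, Lemma 14 applies with $\eta_1$ to the rows $I_+$ of each $W\subseteq\Gamma$. Put $\omega_1=e^{-\eta_1dK}$. By (a), at least an $\omega_1$-fraction of the pairs $(p,q)\in W^2$ satisfy
$$|z_\Gamma^{J_+}(p,q)|\le10e^{-K}.\tag{10}$$

Let $W(p)$ be the set $W$ that contains $p$. For $V,V'\subseteq\Gamma$, let $E_{V,V'}$ consist of those $p\in V$ for which some $q\in V'\cap W(p)$ satisfies (10). Since $\nu_0(V'\cap W)\lesssim\mu_\vee$,
$$\sum_{V,V'}\nu_0(E_{V,V'})\gtrsim\omega_1\mu_\wedge\frac{\mu_-}{\mu_\vee}\approx\omega_1\mu_+\Big(\frac{\mu_\wedge}{\mu_+}\Big)^2.$$
The sum has $\lesssim(\mu_\wedge/\mu_+)^2$ terms, each $\lesssim\mu_+$. Hence $\gtrsim\omega_1(\mu_\wedge/\mu_+)^2$ pairs $(V,V')$ satisfy $\nu_0(E_{V,V'})\gtrsim\omega_1\mu_+$.

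*The rows $I_-$.* Fix such a pair. The piece on $E_{V,V'}$, taken in the box of $V$, has defect
$$\eta_1K+O_k(\Delta)\le\zeta(\sigma/2)K.$$
Apply Lemma 14 with $\sigma/2$ to its rows $I_-$, and put $\omega_2=e^{-\sigma dK/2}$. By (a), the pairs $(p,p')\in E_{V,V'}^2$ with $|z_\Gamma^{J_-}(p,p')|\le2e^{-K}$ have mass $\gtrsim\omega_2\omega_1^2\mu_+^2$.

For such a pair, $V'\cap W(p')$ is non-empty, because $p'\in E_{V,V'}$. Let $q'$ be any of its points. It shares its set $V'$ with a point $q$ that satisfies (10) for $p$, and it shares its set $W$ with $p'$. Applying (b) to both groups of blocks gives
$$|z_\Gamma(p,q')|\le24k\,e^{-K}.\tag{11}$$
Both $V\cap W(p')$ and $V'\cap W(p')$ have mass $\approx\mu_\vee$. So passing from $p'$ to $q'$ loses only a factor $\approx1$, and the pairs in $V\times V'$ that satisfy (11) have mass $\gtrsim\omega_2\omega_1^2\mu_+^2$.

Sum over $(V,V')$ and divide by $\nu_0(\Gamma)^2$. We obtain
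$$\Pr\nolimits_{\nu'}[\,|z|\le24k\,e^{-K}\,]\gtrsim\omega_2\omega_1^3\ge e^{-\sigma dK}.$$
Since $\Delta=6ks_2K$ and $s_2$ is small, (G2) holds with $K'=K-\ln(24k)$. The defect of $\nu'$ is $O_k(\Delta)$, so (5) gives (G1) with the same $K'$. Finally, $\nu'$ has depth at most $2t$ and mass at least $e^{-O_k(dt)}$, and $K_0\le K'\le H_0$. ∎

# 4 Discussion

For line segments in high dimension, the grid exponent $2d$ is too large for every fixed $k$. Two centers need only about $d$, and the relative saving decays like $2^{-k/2}$. For $\Lambda$-bounded curves with many vertices and $l\ge3$, the exponent is set by the centers. To leading order, each interior vertex of a center costs $d$ and each end vertex costs $d/2$.

The upper bounds are asymptotic in the dimension. The threshold $d_0$ produced by Lemma 13 is very large, and we obtain no improvement in the plane or in space. The lower bounds lose only an additive constant in the exponent, and we do not know whether the upper bounds can be made equally precise.

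Three further questions remain. We have not determined the exponent for $l\le2$ when the inputs have three or more vertices. The lower bound of Theorem 2 uses curves with $O(kld)$ vertices, so it does not settle the case of a small fixed $m$. We have also made no attempt to optimize the dependence on $\Lambda$.
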